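# Proper Scoring under Adaptive Optimizers: Majority Collapse and a Memory Threshold for Softmax Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

GRPO's division by the group standard deviation distorts the probability that a proper score teaches. The accepted remedy is to center rewards without dividing. We prove that Adam undoes this remedy in the long run. Our setting is unregularized on-policy training of a tabular softmax policy for one prompt. For every strictly proper binary score, finite vocabulary, group size, batch size, and truth other than $1/2$, centered training with Adam (constant learning rate, $\beta_1^2<\beta_2$, $\varepsilon=0$) converges almost surely to the most extreme report on the side of the likelier outcome. This follows from a limit theorem for optimizers with fading memory. The theorem also gives a safety rule: a pipeline in our class always learns the best report exactly when its response to an isolated reward gap is linear. Growing memory can repair Adam. With $1-\beta_{2,t}\propto t^{-a}$ and learning rate $\propto t^{-b}$, where $0<a<1$ and $a/2<b\le1$, it almost surely finds the best action in every finite problem without ties if $a+2b>2$, and it can converge to the wrong report if $a+2b<2$. The results are asymptotic and give no convergence time.

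## 1 Introduction

A proper score rewards a forecaster most, on average, for stating the true probability (Gneiting & Raftery, 2007). Training need not respect this incentive. GRPO divides each group's centered rewards by their standard deviation (Shao et al., 2024), and this produces overconfident forecasts (Bereket & Leskovec, 2025). Recent forecasting systems therefore keep the centering and drop the division (Turtel et al., 2026; Ye et al., 2026). Adam, however, performs a division of its own. Does the corrected procedure learn the true probability?

The closest prior work is Anonymous (2027). It shows that no proper score escapes GRPO's distortion, that two-report groups reduce to a majority vote, and that centering alone preserves the expected gradient. Its guarantee for parameter updates covers plain SGD, and it gives an example in which normalizing a gradient reverses one expected step. It does not determine where training ends. Existing theory for Adam suggests that any remaining error should be small: on strongly convex problems with large batches of size $B$, the bias is of order $(1-\beta_2)/B$ (Dereich et al., 2025).

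Our key observation is that a confident policy makes its own gradients rare. A group of identical answers has zero gradient. As the policy concentrates, the wait between informative batches outlasts any fixed memory, so Adam divides each informative gradient by its own size.

Suppose an event has probability 70% and the available reports are 70% and 90%. Under the Brier score, 90% gains $0.08$ when the event occurs and loses $0.32$ otherwise. Once these comparisons are rare, Adam gives them equal weight, and 90% wins seven in ten. A larger $\beta_2$ or batch only changes how confident the policy must be before this begins.

Our contributions concern one prompt and no regularization:

1. **A limit theorem for the sampled training process.** For tabular softmax policies and optimizers with fading memory, we determine which deterministic policies can be limits from one matrix of pairwise comparisons, provided it has no ties. If the comparisons are transitive and the learning rate is constant, training converges almost surely to their winner.

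2. **Majority collapse without reward normalization.** At a constant learning rate, every scale-invariant pipeline in our class converges to an extreme report when the truth is not $1/2$. This includes centered rewards with Adam at $\varepsilon=0$. For two reports and small learning rates, the Adam result extends to smooth networks.

3. **A necessary and sufficient safety rule.** Within the same class, a linear response to isolated reward gaps is equivalent to always learning the best report.

4. **The memory Adam needs.** For power-law schedules, the line $a+2b=2$ separates almost-sure global convergence from failure.

## 2 Background and Motivation

**Centering corrects the expected gradient.** Removing the division is part of Dr. GRPO (Liu et al., 2025). With the division, groups of two keep only the sign of a comparison (Vojnovic & Yun, 2025). So do unstabilized groups of any size that contain only two distinct reports (Anonymous, 2027). We show that the same loss of magnitude can occur after the rewards have been processed correctly.

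**Known failures of Adam use prescribed data.** Adam is related to sign descent (Balles & Hennig, 2018). It can move the wrong way on chosen gradient sequences (Reddi et al., 2018; Heilman & Mohanty, 2026), its limits are generally biased (Dereich & Jentzen, 2024), and it underestimates rare tokens in supervised learning (Kar, 2026). On a fixed problem, a large $\beta_2$ still gives approximate stationarity (Zhang et al., 2022), and $\beta_{2,t}\to1$ can give stationarity (Zou et al., 2019). Stationarity does not settle our question, because gradients vanish near every deterministic policy. In our setting the learner creates the rarity. One fixed problem defeats all admissible moment parameters, and the limiting error does not shrink as $\beta_2\to1$.

**Global convergence is known for plain stochastic gradients.** The softmax gradient bandit finds the best action almost surely at any constant learning rate (Mei et al., 2024). Normalized and natural on-policy updates can commit to a wrong action with positive probability (Mei et al., 2021). Our theorem allows nonlinear optimizers with memory and identifies the limit. Its viewpoint, testing whether a rare type can invade a resident, comes from evolutionary dynamics (Metz et al., 1992).

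**Two questions remain.** Where does a given combination of reward processing and optimizer end? Can an optimizer ignore the reward scale and still learn the truth? Sections 3 and 4 take these in turn.

## 3 How the optimizer selects the limit

A *finite problem* has actions $1,\dots,M$, a finitely valued outcome $Y$, rewards $r(j,Y)$, and means $U_j=\mathbb E\,r(j,Y)$. In a *forecasting problem*, $Y\sim\mathrm{Bernoulli}(p)$ with $0<p<1$, and $r(j,y)=S(q_j,y)$. Here $S$ is a finite-valued strictly proper score and $0<q_1<\dots<q_M<1$. Strict propriety makes $S(\cdot,1)$ strictly increasing and $S(\cdot,0)$ strictly decreasing (Anonymous, 2027, Lemma A.1).

The policy is $\pi_t=\mathrm{softmax}(z_t)$, with arbitrary $z_1\in\mathbb R^M$. Step $t$ draws $B\ge1$ groups of $n\ge2$ independent actions from $\pi_t$. Each group shares one fresh outcome, independent of the actions. Put $N=nB$.

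### 3.1 Signals and fading memory

The batch is turned into a *signal* $g_t\in\mathbb R^M$, a fixed function of its actions and outcomes. We require the signal to be *balanced*:

$$\sum_jg_{t,j}=0,\qquad g_{t,j}=0\ \text{ if action } j \text{ was not sampled}.\tag{1}$$

Any advantages that sum to zero give a balanced logit gradient. For centered rewards, with actions $A_{hi}$, rewards $r_{hi}$, and group means $\bar r_h$,

$$g_{t,j}=\frac1N\sum_{h=1}^B\sum_{i=1}^n(r_{hi}-\bar r_h)\mathbf 1\{A_{hi}=j\}.\tag{2}$$

GRPO is also balanced, and norm clipping and unit normalization preserve balance. A signal takes finitely many values. The optimizer applies

$$z_{t+1}=z_t+\eta_t\Psi(g_t,g_{t-1},\dots)+\omega_t,\tag{3}$$

with $g_s=0$ for $s\le0$. The term $\omega_t$ accommodates bias correction. It is determined by the first $t$ batches, and $\sum_t\|\omega_t\|_\infty$ is bounded by a constant.

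**Definition 3.1 (Fading memory).** The optimizer has fading memory if there are $C_0<\infty$, $\rho\in(0,1)$, and a function $\psi$ such that, for all signal histories and all $\ell\ge0$:

- **(F1)** $\|\Psi(h)-\Psi(h')\|_\infty\le C_0\rho^\ell$ when $h$ and $h'$ share their $\ell$ most recent entries.
- **(F2)** $|\Psi_j(h)|\le C_0\rho^\ell$ when coordinate $j$ vanishes in the $\ell$ most recent entries.
- **(F3)** A single signal $x(\mathbf e_j-\mathbf e_k)$, preceded and followed only by zeros, produces values of $\Psi$ that sum over time to $\psi(x)(\mathbf e_j-\mathbf e_k)$.

The constants may depend on the finite set of signal values. SGD, momentum, and sign descent satisfy the definition directly. Adam (Kingma & Ba, 2015) uses the coordinatewise recursion

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \Psi=\frac{m_t}{\sqrt{v_t}+\varepsilon},\tag{4}$$

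with $m_0=v_0=0$ and $0/0=0$. We always assume $0\le\beta_1<\sqrt{\beta_2}<1$. Adam then has fading memory for every $\varepsilon\ge0$ (Lemma A.2), with

$$\psi(x)=\sum_{\ell\ge0}\frac{(1-\beta_1)\beta_1^\ell\,x}{\sqrt{(1-\beta_2)\beta_2^\ell}\,|x|+\varepsilon}.\tag{5}$$

At $\varepsilon=0$, this is $\psi_0\,\mathrm{sign}(x)$ for a constant $\psi_0>0$.

### 3.2 The limit theorem

Consider a batch with one sample of $j$ and $N-1$ samples of $k$. By (1), its signal is $x_{jk}(\mathbf e_j-\mathbf e_k)$. The conditional law of $x_{jk}$ does not depend on the policy. Define

$$\Delta_{jk}=\mathbb E\,\psi(x_{jk}),\tag{6}$$

and say that $j$ *invades* $k$ if $\Delta_{jk}>0$.

**Theorem 3.2 (Invasion determines the limit).** Let the signal be balanced and let the optimizer have fading memory. Let $\eta_t>0$ be deterministic and nonincreasing, with $\sum_t\eta_t=\infty$. Assume $\Delta_{jk}\ne0$ for all $j\ne k$.

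**(a)** If some action invades $k$, there is $\xi>0$ such that almost surely $\pi_{t,k}<1-\xi$ infinitely often.

**(b)** If no action invades $k$, then $\pi_{t,k}\to1$ with positive probability. This probability tends to one as $\pi_{1,k}\to1$.

**(c)** Suppose the learning rate is constant, and the actions can be numbered so that $j$ invades $k$ exactly when $j>k$. Then $\pi_{t,M}\to1$ almost surely.

Part (c) needs neither a small learning rate nor a scalar objective. The latter matters because finite-group updates need not have one (Anonymous, 2027, Proposition 4.2).

The proof tracks each logit near a deterministic policy, with an error that is small relative to how often that action is sampled. This controls even actions that are far rarer than their competitors. From any state, training then has probability bounded below of climbing the order and staying at its top (Appendix B).

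### 3.3 Majority collapse

A *pipeline* specifies a signal and an optimizer for every finite problem. We call it *regular* if three conditions hold:

- The signal is balanced and the optimizer has fading memory.
- There is one function $R$ with $\psi(x_{jk})=R(d)$, where $d=r(j,Y)-r(k,Y)$ is the reward gap in the group containing $j$.
- $R$ is odd and positive on $(0,\infty)$.

We call $R$ the *gap response*. Direct substitution gives the following examples.

| Reward processing | Optimizer | $R(d)$, up to a positive factor |
|---|---|---|
| Centering | SGD, with or without momentum | $d$ |
| GRPO, additive stabilizer $\tau$ | SGD | $d/(\sqrt{n-1}\,\lvert d\rvert/n+\tau)$ |
| Centering | Unit-norm or sign descent | $\mathrm{sign}(d)$ |
| Centering, or GRPO with any $\tau$ | Adam or RMSProp, $\varepsilon=0$ | $\mathrm{sign}(d)$ |

A pipeline is *scale invariant* if multiplying all rewards by a positive constant leaves every value of $\Psi$ unchanged. For $p\ne1/2$, the *majority extreme* is $q_M$ if $p>1/2$ and $q_1$ otherwise.

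**Corollary 3.3 (Scale invariance forces collapse).** Take a regular scale-invariant pipeline and a forecasting problem with $p\ne1/2$. At any constant learning rate, the policy converges almost surely to the majority extreme. Under any schedule allowed by Theorem 3.2, convergence to that extreme has positive probability, and convergence to any other single report has probability zero. In particular, this holds for centered rewards and Adam with $\varepsilon=0$.

*Proof.* Scale invariance gives $R(cd)=R(d)$ for $c>0$, so $R(d)=R(1)\,\mathrm{sign}(d)$. Monotonicity of the two score branches gives

$$\Delta_{jk}=R(1)(2p-1)\,\mathrm{sign}(j-k).$$

Apply Theorem 3.2. □

The usual positive $\varepsilon$ need not help. Anonymous (2027) use the Brier score, reports $\{0.05,0.25,0.75,0.95\}$, $n=16$, and $B=8$. Take these values in our setting, with centered rewards and $(\beta_1,\beta_2,\varepsilon)=(0.9,0.999,10^{-8})$. Every relevant response is then within $0.1\%$ of $\pm\psi_0$ (Appendix A), so the same conclusions hold whenever $|p-1/2|\ge0.001$. At truth $0.25$ and a constant learning rate, the policy converges almost surely to $0.05$, although the truthful report is available.

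The two-report case also survives a nonlinear parameterization.

**Proposition 3.4 (Smooth networks).** Consider a two-report forecasting problem with $p\ne1/2$ and logits $(0,f(\phi))$, where $\phi\in\mathbb R^D$. Suppose $\nabla f$ is bounded and Lipschitz, and $\inf_\phi\|\nabla f(\phi)\|_1>0$. Train $\phi$ with centered rewards and Adam at $\varepsilon=0$. For every sufficiently small constant learning rate, the policy converges almost surely to the majority extreme.

A trainable output bias supplies the lower bound on the gradient. Appendix B.4 gives the proof.

## 4 Preserving the target

### 4.1 An exact safety rule

**Theorem 4.1 (Linear response is necessary and sufficient).** For a regular pipeline with a constant learning rate, the following are equivalent.

1. In every two-report Brier problem with a unique best report, the policy converges to that report almost surely.
2. The gap response $R$ is linear on $(-1,1)$.
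3. In every finite problem with distinct means and all reward gaps in $(-1,1)$, the policy converges to the best action almost surely.

*Proof.* Under statement 2, $\Delta_{jk}$ is a positive multiple of $U_j-U_k$. Theorem 3.2(c) gives statement 3, which contains statement 1.

Assume statement 1. For reports $q<q'$, the Brier margins after outcomes zero and one are

$$d_0=(q'-q)(q+q'),\qquad d_1=(q'-q)(2-q-q').$$

The best report switches at $p=d_0/(d_0+d_1)$. By Theorem 3.2(c), the limit switches at $p=R(d_0)/\{R(d_0)+R(d_1)\}$. These thresholds must agree, so $R(d_0)/d_0=R(d_1)/d_1$.

The inverse formulas $q'-q=(d_0+d_1)/2$ and $q+q'=2d_0/(d_0+d_1)$ show that every pair near $(d,d)$ is attained, for each $0<d<1$. Hence $R(d)/d$ is locally constant on $(0,1)$, and therefore constant. Oddness gives statement 2. □

For Adam, $\psi(x)/x$ is strictly decreasing on $(0,\infty)$. Centered rewards with Adam therefore fail this test at every $\varepsilon\ge0$.

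Tasks with rewards in $\{0,1\}$ cannot reveal the failure. There $\Delta_{jk}=R(1)(U_j-U_k)$, so at a constant learning rate every regular pipeline finds the best action when the means are distinct.

### 4.2 How much memory Adam needs

Corollary 3.3 leaves open the option of keeping scale invariance and letting the memory grow. In (4), take $\varepsilon=0$, omit bias correction, and use

$$1-\beta_{2,t}=\delta_t=\delta t^{-a},\qquad \eta_t=\eta t^{-b},\qquad 0<a<1,\quad a/2<b\le1,\tag{7}$$

where $\eta,\delta>0$ and $\beta_1^2<1-\delta$. The condition $b>a/2$ makes the largest possible step tend to zero. The condition $b\le1$ keeps $\sum_t\eta_t$ infinite.

**Theorem 4.2 (Memory threshold).** Train a tabular softmax policy with centered rewards and Adam under (7), from any initial logits.

**(a)** If $a+2b>2$, the policy converges almost surely to the best action in every finite problem with distinct means.

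**(b)** If $a+2b<2$, then in every two-report forecasting problem with $p\ne1/2$, the policy converges to the majority extreme with positive probability.

For every strictly proper score, the limit in (b) is wrong when $1/2<p=q_1<q_2$. We do not decide the boundary $a+2b=2$.

The threshold compares two times. An isolated signal moves a logit by about $J_t=\eta_t/\sqrt{\delta_t}$. If such signals drive the policy toward an extreme, the wait for the next one grows like $\sum_{s\le t}J_s\asymp t^{1+a/2-b}$. Adam remembers about $t^a$ steps. The wait exceeds the memory when $a+2b<2$. On the other side of the line, the total effect of gradients on their own denominators is finite. Appendix C proves both statements.

Thus $\beta_{2,t}\to1$ is not sufficient. Adam with the exponents $(a,b)=(0.8,0.5)$ used by Adafactor (Shazeer & Stern, 2018) can fail. With $(0.8,0.7)$ it succeeds. This correction is exactly scale invariant and needs no reference samples or counterfactual rewards.

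## 5 Conclusion

An unbiased gradient does not ensure that a proper score teaches its intended report. For regular pipelines, the deciding quantity is the response to an isolated reward gap. A linear response preserves the target, while a scale-invariant response selects the majority extreme. Adam can remain scale invariant and learn the best report if its memory grows fast enough relative to its learning rate.

These are statements about limits. At small learning rates, collapse from a good policy may take extremely long, so the results are consistent with the short-horizon benefits of centering measured by Anonymous (2027). We do not cover weight decay, KL or entropy penalties, or parameters shared across prompts, where other prompts may keep Adam's denominator from decaying.

## References

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

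Anonymous. Proper scoring under group reward normalization: Target distortion and exact finite-group updates. ICLR submission, 2027.

L. Balles and P. Hennig. Dissecting Adam: The sign, magnitude and variance of stochastic gradients. *ICML*, 2018.

M. Bereket and J. Leskovec. Uncalibrated reasoning: GRPO induces overconfidence for stochastic outcomes. arXiv:2508.11800, 2025.

X. Chen, S. Liu, R. Sun, and M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. *ICLR*, 2019.

A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.

S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.

S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger. Adam symmetry theorem: Characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.

D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

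T. Gneiting and A. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 2007.

S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.

S. Kar. Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535, 2026.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

Z. Liu et al. Understanding R1-Zero-like training: A critical perspective. arXiv:2503.20783, 2025.

J. Mei et al. Understanding the effect of stochasticity in policy optimization. *NeurIPS*, 2021.

J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.

J. Metz, R. Nisbet, and S. Geritz. How should we define "fitness" for general ecological scenarios? *Trends in Ecology & Evolution*, 1992.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

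Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

N. Shazeer and M. Stern. Adafactor: Adaptive learning rates with sublinear memory cost. *ICML*, 2018.

B. Turtel, P. Wilczewski, K. Skotheim, V. Satopää, and P. Tetlock. How proper scoring rules shape LLM forecasting. arXiv:2608.28482, 2026.

M. Vojnovic and S.-Y. Yun. What is the alignment objective of GRPO? arXiv:2502.18548, 2025.

L. Ye et al. AlphaBet: Reinforcement learning for LLM event forecasting agents. arXiv:2610.22684, 2026.

Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo. Adam can converge without any modification on update rules. *NeurIPS*, 2022.

F. Zou, L. Shen, Z. Jie, W. Zhang, and W. Liu. A sufficient condition for convergences of Adam and RMSProp. *CVPR*, 2019.

**Guide to the appendix.** Appendix A collects two tools. Appendix B proves Theorem 3.2 and Proposition 3.4. Appendix C proves Theorem 4.2.

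## A Shared mathematical tools

Let $\mathcal F_t$ be the history before batch $t$. The *compensator* of $\sum_sX_s$ is $\sum_s\mathbb E[X_s\mid\mathcal F_s]$. The first lemma is a standard exponential bound in the style of Freedman (1975).

**Lemma A.1 (Relative concentration).** Let $X_s$ be $\mathcal F_{s+1}$-measurable with $|X_s|\le H$, and put $\mu_s=\mathbb E[|X_s|\mid\mathcal F_s]$. Let $\sigma$ be a stopping time and let $0<\zeta\le1$. Given $\mathcal F_\sigma$, with probability at least $1-2e^{-\zeta K/H}$,

$$\Big|\sum_{\sigma\le s<t}\big(X_s-\mathbb E[X_s\mid\mathcal F_s]\big)\Big|\le K+\zeta\sum_{\sigma\le s<t}\mu_s\qquad\text{for all }t.$$

In particular, if $X_s\ge0$, the series and its compensator almost surely converge or diverge together.

*Proof.* For $\lambda=\pm\zeta/H$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives

$$\mathbb E[e^{\lambda X_s}\mid\mathcal F_s]\le\exp\{\lambda\mathbb E[X_s\mid\mathcal F_s]+|\lambda|\zeta\mu_s\}.$$

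Apply the maximal inequality to the two resulting nonnegative supermartingales. For the last claim, take $\zeta=1/2$ and let $K\to\infty$. □

**Lemma A.2.** Adam has fading memory for every $\varepsilon\ge0$, with response (5). Its bias correction has the form allowed in (3).

*Proof.* Work in one coordinate and put $\varrho=\beta_1/\sqrt{\beta_2}$. If the last $\ell$ signals vanish, Cauchy–Schwarz gives $|m|\le C\varrho^\ell\sqrt v$. This proves (F2) for arbitrary real inputs.

Suppose two histories share their last $\ell$ entries. If the last $\lceil\ell/2\rceil$ vanish, both outputs are $O(\varrho^{\ell/2})$. Otherwise $\sqrt v\ge c\beta_2^{\ell/4}$, because nonzero signal values are bounded away from zero. Also $|m-m'|+|\sqrt v-\sqrt{v'}|\le C\beta_2^{\ell/2}$. Hence

$$|\Psi-\Psi'|\le\frac{|m-m'|+|\Psi'|\,|\sqrt v-\sqrt{v'}|}{\sqrt v}\le C'\beta_2^{\ell/4},$$

which proves (F1). Substitution gives (F3) and (5). Bias correction multiplies the bounded update by $1+O(\beta_2^{t/2})$, so its total effect is bounded. □

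For $\beta_1<\beta_2$ and $x\ne0$, comparing (5) term by term with its value at $\varepsilon=0$ gives

$$0\le1-\frac{|\psi(x)|}{\psi_0}\le\frac{1-\varrho}{1-\beta_1/\beta_2}\cdot\frac{\varepsilon}{\sqrt{1-\beta_2}\,|x|}.$$

In the numerical example of Section 3.3, the right side is at most $32\varepsilon/|x|$. There $|x|=15|d|/2048$ and $|d|\ge0.06$, so the bound is below $10^{-3}$.

## B Limits under fading memory

Put $C_1=C_0/(1-\rho)$, so that $|\psi|\le C_1$ on the relevant signals. Write $\Psi_t=\Psi(g_t,g_{t-1},\dots)$. Suppose $g_s=x(\mathbf e_j-\mathbf e_k)$ and the signal vanishes for $L-1$ steps on each side of $s$. Then

$$\Big\|\sum_{\ell<L}\eta_{s+\ell}\Psi_{s+\ell}-\eta_s\psi(x)(\mathbf e_j-\mathbf e_k)\Big\|_\infty\le2C_1\rho^L\eta_s+C_1(\eta_s-\eta_{s+L}).\tag{8}$$

Indeed, the history at time $s+\ell$ agrees with the isolated history in its last $\ell+L$ entries. Property (F1) bounds the resulting error by $C_1\rho^L\eta_s$, and (F2) gives the same bound for the omitted tail. The last term accounts for the changing learning rate. Its sum over all $s$ is at most $C_1L\eta_1$.

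### B.1 Tracking logits near a deterministic policy

Fix an action $k$. For a stopping time $\sigma$ and $\xi\in(0,1/2)$, define

$$T=\inf\{t\ge\sigma:\pi_{t,k}<1-\xi\},\qquad\Lambda_j(t)=N\sum_{\sigma\le s<t}\eta_s\pi_{s,j}.$$

**Lemma B.1 (Tracking).** For every $\zeta>0$ there is $\xi$ with the following property. For every $\gamma>0$ there is $K$, independent of $\sigma$ and of the history, such that with conditional probability at least $1-\gamma$, for all finite $t\in[\sigma,T]$,

$$|z_{t,j}-z_{\sigma,j}-\Delta_{jk}\Lambda_j(t)|\le K+\zeta\Lambda_j(t)\qquad(j\ne k),$$

$$\Big|z_{t,k}-z_{\sigma,k}+\sum_{j\ne k}\Delta_{jk}\Lambda_j(t)\Big|\le K+\zeta\sum_{j\ne k}\Lambda_j(t).$$

*Proof.* Call $s\in[\sigma,t)$ an *event* if its batch contains an action other than $k$, and a *$j$-event* if it contains $j$. The signal vanishes outside events. An event is *lone* if exactly one sample differs from $k$. It is *clean* if it is lone, is neither the first nor the last event in $[\sigma,t)$, and is at least $L$ steps from both neighboring events.

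Give time $s$ weight $\eta_s$. Let $W_j$ be the weight of all $j$-events, and let $W_j'$ be the weight of those that are not clean. Put

$$P_j=\sum_{\text{lone }j\text{-events }s}\eta_s\psi(g_{s,j}).$$

Below, $K$ may grow from line to line.

*Pathwise estimate.* Ignore the terms $\omega_s$, whose total is bounded. By (F2), coordinate $j$ moves by at most $C_1\eta_s$ from a $j$-event $s$ until the next one, or until $t$. At most $C_1\rho^L\eta_s$ of this movement occurs after the first $L$ steps. The movement before the first $j$-event is at most $C_1\eta_1$. Applying (8) to clean events gives

$$|z_{t,j}-z_{\sigma,j}-P_j|\le K+3C_1\rho^LW_j+2C_1W_j'.\tag{9}$$

For coordinate $k$, split time at all events. The same argument bounds $|z_{t,k}-z_{\sigma,k}+\sum_{j\ne k}P_j|$ by the sum over $j\ne k$ of the right sides of (9).

*Counting.* We apply Lemma A.1 finitely many times to sums stopped at $T$. We take $K$ large enough that the total failure probability is below $\gamma$.

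A $j$-event has conditional probability at most $N\pi_{s,j}$. A lone one has probability $N\pi_{s,j}\pi_{s,k}^{N-1}$. Thus, for any fixed $\zeta'\in(0,1]$,

$$W_j\le K+2\Lambda_j,\qquad|P_j-\Delta_{jk}\Lambda_j|\le K+C_1(\zeta'+N\xi)\Lambda_j.$$

The first and last events have total weight at most $2\eta_1$. Every other unclean $j$-event is of one of three kinds.

1. *It is not lone.* The weight of these events has compensator at most $N\xi\Lambda_j$.

2. *The next event comes fewer than $L$ steps later.* Charge it the weight of that later event, at a total additional cost of at most $L\eta_1$. Each $j$-event opens fewer than $L$ steps, each with event probability at most $N\xi$. The charges therefore have compensator at most $LN\xi W_j$.

3. *The previous event came fewer than $L$ steps earlier.* Updates are bounded, so $\pi_j$ changes by at most a factor $C_L$ in $L$ steps. The compensator is at most $LC_LN\sum_{\text{events }s}\eta_s\pi_{s,j}$. The sum $N\sum_{\text{events }s}\eta_s\pi_{s,j}$ in turn has compensator at most $N\xi\Lambda_j$.

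Each of these nonnegative sums is at most $K$ plus twice its compensator. Hence $W_j'\le K+C_L'\xi\Lambda_j$, with $C_L'$ independent of $\xi$. Choose $L$ large, then $\zeta'$ and $\xi$ small, and substitute into (9). □

### B.2 Repulsion and attraction

Put $c=\frac12\min_{j\ne k}|\Delta_{jk}|$ and $C=c+\max_{j\ne k}|\Delta_{jk}|$, and apply Lemma B.1 with $\zeta=c$. A subscript $+$ denotes a sum over the invaders of $k$. A subscript $-$ denotes a sum over the remaining actions other than $k$, which we call noninvaders. Up to time $T$, the tracking bounds imply

$$\begin{aligned}
&z_{t,j}-z_{\sigma,j}\ge c\Lambda_j-K\quad\text{for invaders},\\
&z_{t,j}-z_{\sigma,j}\le K-c\Lambda_j\quad\text{for noninvaders},\\
&c\Lambda_--C\Lambda_+-K\le z_{t,k}-z_{\sigma,k}\le K+C\Lambda_--c\Lambda_+.
\end{aligned}\tag{10}$$

**Proof of Theorem 3.2(a).** Since $\gamma$ is arbitrary, (10) holds almost surely with some finite random $K$. Suppose $T=\infty$, and fix an invader $i$. Its logit is bounded below.

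For a noninvader $j$, either $\Lambda_j$ stays bounded or $z_{t,j}\to-\infty$. In the latter case $\pi_{t,j}/\pi_{t,i}\to0$. In both cases $\Lambda_j\le o(\Lambda_i)+O(1)$, so (10) bounds $z_{t,k}$ above.

Then $\pi_{t,i}=\pi_{t,k}e^{z_{t,i}-z_{t,k}}$ is bounded below. Thus $\Lambda_i\to\infty$ and $z_{t,i}\to\infty$, contradicting $\pi_{t,k}\ge1/2$. Hence $T<\infty$ almost surely, from every finite stopping time $\sigma$. Take $\sigma=1,2,\dots$. □

**Proof of Theorem 3.2(b).** Let $O_t=\sum_{j\ne k}e^{z_{t,j}-z_{t,k}}$ be the odds against $k$. Suppose $O_\sigma\le\xi e^{-2K}$. With probability at least $1-\gamma$, (10) gives $O_t\le\xi$ up to time $T$, so $T=\infty$.

If $\Lambda_-$ stayed bounded on this event, Lemma B.1 would bound all logits. All masses would then be bounded below, and $\sum_t\eta_t=\infty$ would force $\Lambda_-\to\infty$. Therefore $\Lambda_-\to\infty$. It follows that $z_{t,k}\to\infty$ while the other logits stay bounded above. Taking $\sigma=1$ and $\gamma$ small proves the last claim of (b).

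It remains to reach small odds. For each noninvader $j$, some lone-$j$ batch of positive probability has $\psi(g_j)\le\Delta_{jk}\le-2c$. A *round against $j$* is this batch followed by $L-1$ batches containing only $k$. Choose $L$ with $4C_1\rho^L\le c$. Prescribe $L$ batches containing only $k$, followed by rounds against any noninvaders. By (8), at every point of this sequence each difference $z_k-z_i$, $i\ne k$, has increased by at least

$$c\sum_{\text{completed rounds}}\eta_s-K_1,\tag{11}$$

where $s$ is the first step of the round and $K_1$ is a constant. The sum diverges because $\eta_t$ is nonincreasing and not summable. Finitely many rounds therefore reach the required odds, and this finite sequence has positive probability. □

### B.3 Almost-sure convergence

**Proof of Theorem 3.2(c).** We prove the following claim by downward induction on $k$.

*Claim.* For every $c_0>0$, the conditional probability of $\pi_{t,M}\to1$ is bounded below by a positive constant at all finite stopping times with $\pi_k\ge c_0$.

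For the given $k$, take $\xi$ and $K$ as above with $\gamma=1/4$. Put $\xi_1=\xi e^{-2K}/2$.

*Reaching small odds.* Prescribe the sequence used in (11), choosing each round as follows. If $O_t\le\xi_1$, stop. Otherwise the heaviest action $j\ne k$ has mass at least $\xi_1/(2M)$. If $j>k$, stop and use the induction hypothesis. If $j<k$, run a round against $j$.

The learning rate is constant, so (11) bounds the number of rounds and keeps $\pi_k$ bounded below. Every prescribed batch has probability bounded below. The whole procedure thus succeeds with probability bounded below, uniformly in the history. We may now start from a time $\sigma$ with $O_\sigma\le\xi_1$. If $k=M$, the proof of (b) establishes the claim.

*Passing to a higher action.* Let $k<M$. Put $\kappa=c/C\le1$ and

$$\sigma'=\inf\{t\ge\sigma:\pi_{t,+}\ge\kappa\pi_{t,-}\}.$$

For $t\le\min(\sigma',T)$ we have $\Lambda_+\le\kappa\Lambda_-$. On the tracking event, (10) then gives $z_{t,k}\ge z_{\sigma,k}-K$ and $\pi_{t,-}/\pi_{t,k}\le e^{2K}\xi_1=\xi/2$.

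The proof of (a) shows that $T<\infty$. If $T<\sigma'$, then $O_T\le(1+\kappa)\xi/2\le\xi$, contradicting the definition of $T$. Hence $\sigma'\le T$.

Apply Lemma B.1 again from $\sigma'$, whose exit time is the same $T$. Until then, no invader's logit falls by more than $K$, and no noninvader's logit rises by more than $K$. Therefore $\pi_{T,+}\ge\kappa e^{-2K}\pi_{T,-}$. Since $\pi_{T,+}+\pi_{T,-}>\xi$, some $j>k$ satisfies

$$\pi_{T,j}\ge\frac{\kappa e^{-2K}\xi}{2M}.$$

Both tracking events hold with probability at least $1/2$. The induction hypothesis now proves the claim.

At every time, some action has mass at least $1/M$. Thus $\Pr(\lim_s\pi_{s,M}=1\mid\mathcal F_t)$ is bounded below by one positive constant for all $t$. By Lévy's zero–one law, the event has probability one. □

### B.4 Smooth networks

**Proof of Proposition 3.4.** By symmetry, take $p>1/2$. The parameter gradient is $x_t\nabla f(\phi_t)$, where $x_t=g_{t,2}$. Define events, weights, and $\Lambda$ as in Appendix B.1, with either report as $k$. In both cases, a lone event has $x_t>0$ with probability $p$ and $x_t<0$ otherwise.

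The bound (F2) holds for Adam with arbitrary inputs. Apart from bias correction, whose total effect is bounded, each parameter therefore moves by at most $C_1\eta$ from one event to the next.

At a clean event $s$, the inherited moments tend to zero uniformly as $L\to\infty$. Fix $\nu>0$. Until the next event, each coordinate with $|\partial_if(\phi_s)|\ge\nu$ moves by $\eta\{\psi_0\,\mathrm{sign}(x_s\partial_if(\phi_s))+o_L(1)\}$. By Taylor's theorem, $f$ changes by

$$\eta\psi_0\|\nabla f(\phi_s)\|_1\,\mathrm{sign}(x_s)+\eta\,O\big(\nu+o_L(1)+\eta\big).\tag{12}$$

Choose $\nu$, then $L$, then $\eta$, so that the error is small compared with $\eta\psi_0(2p-1)\inf\|\nabla f\|_1$.

The factor $\|\nabla f(\phi_s)\|_1$ is bounded and $\mathcal F_s$-measurable. The counting step of Lemma B.1 therefore applies, with $P_j$ replaced by the sum over lone events of the leading term of (12). It gives constants $\xi,c,C>0$ such that, up to time $T$ and with probability at least $1-\gamma$,

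$$c\Lambda-K\le f(\phi_t)-f(\phi_\sigma)\le C\Lambda+K.$$

For $k=1$, staying forever would bound $f$ below. This would force $\Lambda\to\infty$ and $f\to\infty$, a contradiction. So from any state, the policy almost surely reaches $\pi_2>\xi$.

By (12), a bounded number of rounds with $x_s>0$ then reaches $e^{-f}\le\xi e^{-K}$, with probability bounded below. From there, the bounds for $k=2$ give $T=\infty$ with probability at least $1-\gamma$. On that event, bounded $\Lambda$ would bound $f$, which would make $\Lambda$ unbounded. Hence $\Lambda\to\infty$ and $f\to\infty$. Lévy's zero–one law completes the proof. □

## C The memory threshold

Let every nonzero signal coordinate have magnitude in $[\underline g,\bar g]$. In each coordinate, define

$$J_t=\frac{\eta_t}{\sqrt{\delta_t}},\qquad u_t=\frac{\eta_t}{\sqrt{v_t}},\qquad\chi_t=\frac{\delta_tg_t^2}{v_t}\in[0,1],$$

with $u_t=\chi_t=0$ when $v_t=0$. The sequence $J_t\propto t^{a/2-b}$ decreases to zero, and $u_t|g_t|=J_t\sqrt{\chi_t}$. Whenever $v_{t-1}>0$,

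$$\frac{u_t}{u_{t-1}}=\frac{\eta_t}{\eta_{t-1}}\sqrt{\frac{1-\chi_t}{1-\delta_t}}\le\frac1{\sqrt{1-\delta}}.\tag{13}$$

Put $\varrho=\beta_1/\sqrt{1-\delta}<1$. Since $J_{t-\ell}\le(\ell+1)J_t$,

$$u_t|m_t|\le\sum_{0\le\ell<t}\varrho^\ell J_{t-\ell}\sqrt{\chi_{t-\ell}}\le CJ_t.\tag{14}$$

### C.1 Reduction to unbiased updates when $a+2b>2$

The momentum shift and logarithmic telescoping below are standard in analyses of Adam (Chen et al., 2019; Défossez et al., 2022).

After the first nonzero signal in a coordinate,

$$\chi_t\le-\log(1-\chi_t)=\log(v_t/v_{t-1})-\log(1-\delta_t).$$

Up to time $t$, the first positive value of $v$ is at least $\delta_t\underline g^2$, and every value is at most $\bar g^2$. Thus $\sum_{s\le t}\chi_s\le Ct^{1-a}$. Summing over dyadic intervals and using $1-a/2-b<0$ gives the deterministic bound

$$\sum_tJ_t(\chi_t+\delta_t)\le C.\tag{15}$$

Define the $\mathcal F_t$-measurable weights

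$$w_t=\frac{\eta_t}{\sqrt{(1-\delta_t)v_{t-1}+\delta_t\bar g^2}},\qquad\frac{\eta_t}{\bar g}\le w_t\le\frac{J_t}{\bar g}.$$

If $g_t\ne0$, then $0\le1-w_t/u_t\le\delta_t\bar g^2/v_t\le(\bar g/\underline g)^2\chi_t$. By (15),

$$\sum_t|u_t-w_t|\,|g_t|\le C.\tag{16}$$

Put $\lambda=\beta_1/(1-\beta_1)$ and $y_t=z_t+\lambda u_{t-1}m_{t-1}$, with products taken coordinatewise. Then

$$y_{t+1}-y_t=u_tg_t+\lambda(u_t-u_{t-1})m_{t-1}.$$

By (13), (14), and $1/t\le\delta_t/\delta$, the last term is $O(J_t(\chi_t+\delta_t))$. Consequently,

$$y_{t+1}-y_t=w_tg_t+E_t,\qquad\sum_t\big(\|E_t\|+\|w_tg_t\|^2+\|y_t-z_t\|^2\big)\le C.\tag{17}$$

The squared terms are bounded using (15) and Young's convolution inequality in (14).

Let $V(z)=\sum_j\pi_j(z)U_j$. It has bounded first and second derivatives, and $\partial_jV=\pi_j(U_j-V)$. Centering gives $\mathbb E[g_t\mid\mathcal F_t]=\frac{n-1}n\nabla V(z_t)$ (Anonymous, 2027, Proposition 4.4). By (17), the martingale parts of $\sum_t w_tg_t$ and $\sum_t\langle\nabla V(z_t),w_tg_t\rangle$ are bounded in $L^2$, so they converge.

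Taylor's theorem and (17) show that $V(y_{t+1})-V(y_t)$ equals $\langle\nabla V(z_t),w_tg_t\rangle$ up to absolutely summable errors. This inner product has nonnegative conditional mean, and $V$ is bounded. Hence $V(y_t)$ converges. Since $y_t-z_t\to0$, almost surely $V(z_t)\to V_\infty$ for some random $V_\infty$, and

$$z_{t,j}=(\text{a convergent sequence})+\frac{n-1}n\sum_{s<t}w_{s,j}\pi_{s,j}\{U_j-V(z_s)\}.\tag{18}$$

### C.2 Excluding suboptimal limits

Different coordinates have different weights. The next lemma prevents a leading action from gaining without bound from a rival whose own logit has settled.

**Lemma C.1.** Assume $a+2b>2$ and $U_j\ne U_k$. Almost surely,

$$\sum_tw_{t,j}\pi_{t,j}<\infty\quad\Longrightarrow\quad\sum_tw_{t,k}\pi_{t,j}\mathbf 1\{\pi_{t,k}\ge1/2\}<\infty.$$

*Proof.* First consider any bounded scalar sequence $x_t$ with second-moment average $v_t$. We show that

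$$\sum_t\frac{\eta_tx_t^2}{\sqrt{v_t}}<\infty\quad\Longleftrightarrow\quad\sum_t\eta_t\sqrt{v_t}<\infty.\tag{19}$$

The difference $Q_t=\sqrt{v_t}-\sqrt{(1-\delta_t)v_{t-1}}$ lies between $\delta_tx_t^2/(2\sqrt{v_t})$ and $\delta_tx_t^2/\sqrt{v_t}$. With $h_t=\eta_t/\delta_t$, summation by parts gives

$$\sum_{s\le t}h_sQ_s=h_t\sqrt{v_t}+\sum_{s<t}\big(h_s-h_{s+1}\sqrt{1-\delta_{s+1}}\big)\sqrt{v_s}.$$

Because $a<1$, the coefficient in parentheses is $(1/2+o(1))\eta_s$. This proves the forward implication. Conversely, if $\sum_t\delta_th_t\sqrt{v_t}<\infty$, then $\liminf_t h_t\sqrt{v_t}=0$, because $\sum_t\delta_t=\infty$. The nondecreasing left side is therefore bounded. This proves (19).

Now suppose $\sum_tw_{t,j}\pi_{t,j}<\infty$. Since $\mathbb E[|g_{t,j}|\mid\mathcal F_t]\le\bar gN\pi_{t,j}$, Lemma A.1 and (16) give $\sum_tu_{t,j}|g_{t,j}|<\infty$. By (19), $\sum_t\eta_t\sqrt{v_{t,j}}<\infty$.

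Let $I_t$ indicate that both $g_{t,j}$ and $g_{t,k}$ are nonzero, and let $\bar v_t$ be its second-moment average. Then $\underline g^2\bar v_t\le\min(v_{t,j},v_{t,k})$. Applying (19) to $I_t$ gives $\sum_t\eta_tI_t/\sqrt{\bar v_t}<\infty$, and hence $\sum_tw_{t,k}I_t<\infty$.

A lone sample of $j$ among samples of $k$ produces $I_t=1$ whenever their rewards differ. This has positive probability because $U_j\ne U_k$. Thus $\Pr(I_t=1\mid\mathcal F_t)\ge c\pi_{t,j}$ when $\pi_{t,k}\ge1/2$. Lemma A.1 gives the conclusion. □

**Proof of Theorem 4.2(a).** As in Agarwal et al. (2021), split the actions by the limiting value. Call $j$ *upper* if $U_j>V_\infty$ and *lower* if $U_j<V_\infty$. At most one action $k$ is neither.

An upper or lower action *settles* if $\sum_tw_{t,j}\pi_{t,j}<\infty$. By (18), its logit then converges. Otherwise its logit tends to $+\infty$ if it is upper, and to $-\infty$ if it is lower. Suppose that an upper action exists.

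*Some upper action does not settle.* The total lower mass is then negligible relative to the total upper mass. If $k$ exists, eventually $V(z_t)>U_k$, so (18) bounds $z_{t,k}$ above. Whether or not $k$ exists, the upper mass tends to one. This contradicts $V(z_t)\to V_\infty$.

*Every upper action settles.* If all logits were bounded above, an upper action would have mass bounded below. It could not settle, because $\sum_tw_{t,j}=\infty$. Hence $k$ exists, $\sup_tz_{t,k}=\infty$, and all other logits are bounded above.

Let $F$ be the set of settling lower actions. The remaining lower actions have negligible mass relative to any upper action. Therefore, eventually,

$$U_k-V(z_t)=\sum_j\pi_{t,j}(U_k-U_j)\le C\sum_{j\in F}\pi_{t,j}.$$

There is a finite level $Z$ such that $z_{t,k}\ge Z$ implies $\pi_{t,k}\ge1/2$. By Lemma C.1, the positive terms of (18) for coordinate $k$ have a finite sum over the times spent above $Z$. Steps are bounded and the other part of (18) converges. All excursions above $Z$ therefore have a common finite height bound, which is a contradiction.

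No upper action exists, so $V_\infty=\max_jU_j$. The best action is unique, so its mass tends to one. □

### C.3 Collapse when $a+2b<2$

**Proof of Theorem 4.2(b).** By symmetry, take $p>1/2$. Put $\vartheta_t=z_{t,2}-z_{t,1}$ and $x_t=g_{t,2}=-g_{t,1}$. In terms of the second coordinate's moments, $\vartheta_{t+1}-\vartheta_t=2u_tm_t$. Choose exponents

$$a<a_1<a_2<1+a/2-b<1.$$

For a large deterministic $t_0$, let $T=\inf\{t\ge t_0:\vartheta_t<a_2\log t\}$. For $t_0\le t<T$ we have $\pi_{t,1}\le t^{-a_2}$. An event is a batch containing report 1.

*Effect of one event.* The total contribution of $x_s$ to $\vartheta$ is

$$D_s=2(1-\beta_1)x_s\sum_{\ell\ge0}\beta_1^\ell u_{s+\ell}.$$

By (13) and (14),

$$|D_s|\le CJ_s,\qquad\vartheta_t-\vartheta_\sigma=\sum_{\sigma\le s<t}D_s+O(J_\sigma).$$

Suppose $x_s\ne0$ and no other event lies within $s^{a_1}$ steps of $s$. Then $v_{s-1}\le\bar g^2\exp(-cs^{a_1-a})=o(\delta_s)$, so $u_s|x_s|=(1+o(1))J_s$. Also $u_{s+\ell}/u_s\to1$ for fixed $\ell$, and $\beta_1^\ell u_{s+\ell}/u_s\le\varrho^\ell$. Hence, uniformly over such histories,

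$$D_s=\{2\,\mathrm{sign}(x_s)+o(1)\}J_s.\tag{20}$$

*Counting.* Fix a deterministic $\sigma\ge t_0$, and consider events in $[\sigma,t)$ with $t\le T$. Give time $s$ weight $J_s$, and put $\Lambda=N\sum_{\sigma\le s<t}J_s\pi_{s,1}$. The total event weight $W$ has compensator at most $\Lambda$. The weight of events that are not lone has compensator at most $Nt_0^{-a_2}\Lambda$. The sum of $2J_s\,\mathrm{sign}(x_s)$ over lone events has compensator at least $2(2p-1)(1-Nt_0^{-a_2})\Lambda$.

Call consecutive events $s<s'$ *close* if $s'-s\le(s')^{a_1}$. For large $t_0$, this implies $s'\le2s$, $s'-s\le2s^{a_1}$, and $J_s\le2J_{s'}$. The weight of the later members of close pairs thus has compensator at most $2Nt_0^{a_1-a_2}W$. The earlier members weigh at most twice as much as the later ones. Equation (20) applies to every lone event outside close pairs, except possibly the first and the last.

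Apply Lemma A.1 to these four sums, with small fixed $\zeta$ and $K$ and with $H=2J_\sigma$. For sufficiently large $t_0$,

$$\vartheta_t-\vartheta_\sigma\ge(2p-1)N\sum_{\sigma\le s<t}J_s\pi_{s,1}-1\qquad(\sigma\le t\le T),\tag{21}$$

except with probability at most $Ce^{-c/J_\sigma}$ given $\mathcal F_{t_0}$. These probabilities are summable because $b>a/2$. Increasing $t_0$, we obtain (21) for all $\sigma\ge t_0$ simultaneously, with conditional probability at least $1/2$.

*Staying above the boundary.* Put $\varphi(t)=a_2\log t+2$. Repeating one batch with $x>0$ until time $t_0$ gives

$$\vartheta_{t_0}\ge\vartheta_1+2(1-\beta_1)\sum_{t<t_0}\eta_t.$$

Since $b<1$, this exceeds $\varphi(t_0)$ for large $t_0$. Thus, with positive probability, $\vartheta_{t_0}\ge\varphi(t_0)$ and (21) holds throughout.

On this event, suppose $T<\infty$. Let $\sigma\in[t_0,T)$ be the last time with $\vartheta_\sigma\ge\varphi(\sigma)$. For $\sigma<s<T$ we have $\pi_{s,1}\ge cs^{-a_2}$. Because $a/2-b-a_2>-1$, for large $t_0$ this gives

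$$(2p-1)NJ_s\pi_{s,1}\ge a_2/s\ge\varphi(s+1)-\varphi(s).$$

Equation (21) now yields

$$\vartheta_T\ge\varphi(\sigma)+\varphi(T)-\varphi(\sigma+1)-1\ge a_2\log T,$$

contradicting the definition of $T$. Hence $T=\infty$ and $\pi_{t,2}\to1$. □
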